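# How Often Can a Valid Two-Study Meta-Analysis Be Informative? A Sharp Limit Under the Normal Random-Effects Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-analytic confidence interval is called informative if it stays within the range of the study-specific 95% intervals. In 1226 two-study meta-analyses, Pawel et al. found that Edgington's interval was always informative, compared with 6.8% for the Hartung-Knapp interval. We ask how much of this advantage is compatible with correct coverage in the normal random-effects model, with known standard errors and unrestricted heterogeneity variance. For two studies and any standard errors, we determine the exact trade-off between worst-case coverage and the guaranteed probability of being informative under homogeneity. Edgington's method lies at one end, with worst-case coverage 50%. No method with coverage of at least 95% can guarantee an informative result with probability 53.2%, even if the studies are homogeneous. A closed-form rule reaches between 42.2% and 52.0% under homogeneity, depending on the standard errors. This barrier is specific to two studies. With three or more studies and arbitrary standard errors, we give an interval with coverage of at least 95% that is informative with probability 95% under homogeneity.

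> **Highlights**
>
> **What is already known**
> - Two-study intervals with good random-effects coverage are usually too wide to be informative.
> - Edgington's interval is informative and widens with between-study discrepancy, but is calibrated only under homogeneity.
>
> **What is new**
> - In the normal random-effects model with known standard errors, we derive the exact two-study trade-off between worst-case coverage and informativeness under homogeneity.
> - Coverage of 95% at every heterogeneity variance can be combined with 95% informativeness under homogeneity if and only if there are at least three studies.
>
> **Potential impact**
> - The results give a benchmark for two-study methods, and a mathematical reason for guidelines to treat two studies separately from three or four.

## 1 Introduction

With two studies, the choice of meta-analytic method can matter more than the data. Pawel et al. [1] give an example on antibiotics for sore throat in which both studies show a significant benefit. The Hartung-Knapp (HK) confidence interval (CI) for the log odds ratio runs from −17.90 to 12.46, whereas Edgington's *p*-value combination method gives −4.25 to −1.04.

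The German Institute for Quality and Efficiency in Health Care (IQWiG) has a criterion for such cases. A pooled CI is *informative* if it lies within the range spanned by the study-specific CIs [2]. Among 1226 two-study IQWiG meta-analyses, Edgington's CI was informative in 100% and the HK CI in 6.8% [1]. The two methods make different promises, however. Edgington's method is calibrated under homogeneity, while HK aims at correct coverage under heterogeneity as well. Could a better method keep both advantages?

Earlier work points to difficulties but does not answer this question. Gonnermann et al. [3] and Friede et al. [4] examined particular frequentist methods for two studies and found none satisfactory, see also Bender et al. [5]. Dantzig's argument [6] rules out intervals of fixed width when a normal variance is unknown, but an informative interval may widen with the data. The closest general result that we know is due to He [7]. A shift-equivariant, distribution-free 95% interval for a median from $k\le5$ observations can be bounded with probability at most $0.05\times2^{k-1}$. This is attained by randomizing between the sample range and the real line. Applied to meta-analysis, that construction is informative with probability 10% for two studies and 20% for three. The matching bound rests on non-normal populations and does not apply to the usual meta-analytic model.

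The aim of this paper is to find the limit for all two-study methods in that model. We use the classical tools of least favorable distributions and averaging over translations [8, 9]. The main work is to show that a single heterogeneity value is least favorable for every pair of standard errors, and to control the error for three or more studies uniformly in their standard errors.

Section 2 states the results, and Section 3 relates them to the IQWiG findings. The proofs are in the appendices.

## 2 Methods

Suppose that $k$ studies give independent estimates
$$\hat\theta_i\sim N(\mu,\sigma_i^2+\tau^2),$$
with known standard errors $\sigma_1\ge\dots\ge\sigma_k>0$ and unknown $\mu\in\mathbb R$ and $\tau\ge0$. Denote the standard normal density and distribution function by $\phi$ and $\Phi$, and put $\bar\Phi=1-\Phi$ and $z=\Phi^{-1}(0.975)$. The range of the study-specific CIs is
$$R=\Big[\min_i(\hat\theta_i-z\sigma_i),\ \max_i(\hat\theta_i+z\sigma_i)\Big].$$

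Let $C$ be any interval computed from the data, possibly unbounded or randomized. Its *worst-case error* and its *informativeness* at heterogeneity $\tau$ are
$$\beta(C)=\sup_{\mu,\tau}\Pr\nolimits_{\mu,\tau}(\mu\notin C),\qquad \pi_\tau(C)=\inf_\mu\Pr\nolimits_{\mu,\tau}(C\subseteq R).$$
We call $C$ *valid* if $\beta(C)\le0.05$. The infimum over $\mu$ can be dropped for methods that shift with the estimates, such as the inverse-variance, HK and Edgington methods.

### 2.1 Edgington's method and range rules

With $x_i=\sigma_i/\sqrt{\sigma_i^2+\tau^2}$, independence gives
$$\Pr(\mu\notin R)=2\prod_{i=1}^k\bar\Phi(zx_i),\tag{1}$$
which increases to the sign-test value $2^{1-k}$ as $\tau\to\infty$. A valid method that is always informative therefore exists exactly when $k\ge6$.

For two studies, the lower limit of Edgington's unweighted 95% CI solves $\sum_i\Phi\{(\mu-\hat\theta_i)/\sigma_i\}=\sqrt{0.05}$ [1]. The sum is at most $0.05$ at the lower end of $R$, and at least $1/2$ at the smaller estimate. By symmetry, the CI lies in $R$ and contains both estimates. The first property gives $\beta\ge1/2$ and the second $\beta\le1/2$. Its worst-case coverage is thus exactly 50%, the best possible for a two-study method that is always informative.

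Higher coverage requires that some results be uninformative. A *range rule* reports $R$ if Cochran's statistic $Q=\min_m\sum_i(\hat\theta_i-m)^2/\sigma_i^2$ falls in a given acceptance set, and reports the real line otherwise. The latter amounts to not pooling, as IQWiG does when heterogeneity appears too large [1, 2].

### 2.2 A limit for all two-study methods

**Result 1.** *Let $k=2$, and let $\sigma_1,\sigma_2$ and $\tau$ be arbitrary.*

*(a) Every valid $C$ has $\pi_\tau(C)<0.532$.*

*(b) For every valid $C$, the infimum over $\mu$ of the probability that $C$ is narrower than both study-specific CIs is less than $0.393$.*

*(c) Every $C$ with $\pi_\tau(C)\ge0.95$ has $\beta(C)>0.12$.*

See Appendix A for the proof. The case $\tau=0$ is included, so a valid method is often uninformative even when both studies estimate the same effect.

### 2.3 The exact trade-off

For two studies, choose the unit of measurement so that $\sigma_1^2+\sigma_2^2=1$. Put $r=\sigma_1/\sigma_2$ and $Y=\hat\theta_1-\hat\theta_2$, so that $Q=Y^2$. We describe heterogeneity by $u=(1+2\tau^2)^{-1/2}\in(0,1]$ and define
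$$\varepsilon=(\sigma_1^2-\sigma_2^2)u^2,\qquad \kappa=\sqrt{1-\varepsilon^2}\,/u,$$
$$A(y)=\max\{2z\sigma_1-y,\ 2z\sigma_2+y\},\qquad G(y)=\{A(y)-\varepsilon y\}/\kappa,$$
$$K(y,u)=u\phi(uy)\big[\bar\Phi\{G(y)\}+\bar\Phi\{G(-y)\}\big].$$
The range rule that accepts when $Y\in S$ has error probability $N_S(u)=\int_SK(y,u)\,dy$ (Appendix A.1). For $0<p<1$ and $u\le0.36$, let
$$S(u,p)=\{y:K(y,u)\le\lambda\phi(y)\},$$
where $\lambda$ is chosen so that this set has standard normal probability $p$.

**Result 2.** *For $k=2$, any standard errors and any $0<p<1$,*
$$\min\{\beta(C):\pi_0(C)\ge p\}=\max_{0<u\le0.36}\ \int_{S(u,p)}K(y,u)\,dy.\tag{2}$$
*The minimum is attained by the range rule with acceptance set $S(u^*,p)$, for a maximizer $u^*$. In terms of $Q$, this set consists of at most two intervals. If $r\ge2.05$ or $p\ge0.93$, it is the acceptance region of the usual $Q$-test at level $1-p$.*

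Appendix B gives the proof. In particular, reporting $R$ after a non-significant $Q$-test at the 5% level is exactly optimal among all methods with $\pi_0\ge0.95$. As $p\to1$, the value (2) tends to Edgington's $1/2$, by (1).

For valid methods, a simple threshold comes close to the bounds.

**Result 3.** *For $k=2$, the range rule that accepts when*
$$Q\le\max\Big\{0.31,\ \frac{r^2}{2(1+r^2)}\Big\}\tag{3}$$
*has $\beta<0.05$. It has $\pi_0>0.422$ for every $r$, and $\pi_0>0.520$ for sufficiently large $r$. If $r=1$, every valid method has $\pi_0<0.434$.*

See Appendix C. The rule is thus within 1.2 percentage points of the optimum both for equal and for very unequal standard errors. The constant 0.532 in Result 1 cannot be replaced by 0.520.

### 2.4 More than two studies

**Result 4.** *For every $k\ge3$ and all standard errors, the range rule that accepts when the $Q$-test is non-significant at the 5% level has $\beta<0.05$ and $\pi_0=0.95$. For three studies with equal standard errors, the threshold $Q\le8.7$ is also valid and gives $\pi_0>0.987$.*

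The proof is in Appendix D. Together with Result 1, it shows that a valid method with $\pi_0\ge0.95$ exists if and only if $k\ge3$. With equal standard errors, a third study raises the attainable informativeness from about 43% to more than 98%.

The real line is not essential in Results 3 and 4. It can be replaced by $(\hat\theta_1+\hat\theta_2)/2\pm c\,|\hat\theta_1-\hat\theta_2|$ for a large constant $c$. Indeed, $(\hat\theta_1+\hat\theta_2-2\mu)/(\hat\theta_1-\hat\theta_2)$ is Cauchy with location and scale in $[0,1]$, so the added error tends to zero uniformly as $c\to\infty$.

## 3 Application to methods used in IQWiG meta-analyses

### 3.1 Equal standard errors

Table 1 compares methods for two equally precise studies.

**Table 1:** Informativeness under homogeneity and worst-case error for $\sigma_1=\sigma_2$. Methods with a $Q$-test (at the 5% level) do not pool if it is significant. The value 14 is a rounded numerical evaluation of (2).

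| Method | Informative (%) | Worst-case error (%) |
|---|---:|---:|
| Fixed-effect | 100 | 100 |
| Edgington | 100 | 50 |
| Fixed-effect after $Q$-test | 95 | 25 |
| Range after $Q$-test (optimal) | 95 | 14 |
| Range rule (3) | 42.2 | < 5 |
| HK | 18.7 | 5 |
| HK with IQWiG's ad hoc correction | 6.5 | 5 |

In the third row, $Q$ is independent of the pooled estimate. The error is therefore $a(1-a)$ with $a=2\bar\Phi(zu)$, which has maximum $1/4$. The HK interval is here the exact $t$ interval with critical value 12.706. It is informative when $\sqrt Q\le\sqrt2z/11.706$. The ad hoc correction described in [1] makes it uninformative when $\sqrt Q<z/12.706$.

Under homogeneity, rule (3) is thus informative more than six times as often as corrected HK, with the same guarantee. No valid method can do appreciably better.

### 3.2 Comparison with the reported proportions

In the IQWiG database, the DerSimonian-Laird CI was informative in 90.6% of the meta-analyses and narrower than both study CIs in 72.1%. For Edgington's method the figures were 100% and 62.6% [1, Table 2].

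Result 1 holds for every $\tau$ and all standard errors. For a valid shift-equivariant method, the expected proportions in any collection of two-study meta-analyses following the model are therefore below 53.2% and 39.3%. No choice of weights or heterogeneity adjustment can make Edgington's method valid while keeping its expected proportions near those reported.

## 4 Discussion

Pawel et al. [1] place Edgington's method between fixed-effect and random-effects meta-analysis. Result 2 describes everything that is attainable in this middle ground, when methods are judged by worst-case coverage and IQWiG's informativeness criterion. Part of the poor showing of HK is avoidable. Nevertheless, every valid shift-equivariant two-study method is uninformative with probability greater than 46%.

The results have several limitations. They assume normality and known standard errors. The coverage guarantee is unconditional, so it controls the probability of reporting an interval that misses $\mu$, and not the error rate among pooled results. The bounds also rely on large heterogeneity being possible. At $\tau=0$, Result 1(a) uses validity at $\tau^2\approx13(\sigma_1^2+\sigma_2^2)$, and prior information that excludes such values can avoid it. Finally, range rules meet the informativeness criterion without gaining precision over the individual studies. They are best viewed as benchmarks, and any stricter criterion is subject to the same upper bounds.

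For three to five studies we have shown that 95% informativeness is attainable, but we have not determined the optimum.

### Data

No data were reanalyzed. All empirical figures are quoted from [1].

## References

1. Pawel S, Fontana S, Chen J, et al. Edgington's combination method for two-study meta-analysis: an empirical evaluation in 1226 meta-analyses. 2026. arXiv:2607.25819.
2. Schulz A, Schürmann C, Skipka G, Bender R. Performing meta-analyses with very few studies. In: Evangelou E, Veroniki AA, eds. *Meta-Research: Methods and Protocols*. Humana; 2022:91–102.
3. Gonnermann A, Framke T, Großhennig A, Koch A. No solution yet for combining two independent studies in the presence of heterogeneity. *Stat Med*. 2015;34:2476–2480.
4. Friede T, Röver C, Wandel S, Neuenschwander B. Meta-analysis of two studies in the presence of heterogeneity with applications in rare diseases. *Biom J*. 2017;59:658–671.
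5. Bender R, Friede T, Koch A, et al. Methods for evidence synthesis in the case of very few studies. *Res Synth Methods*. 2018;9:382–392.
6. Dantzig GB. On the non-existence of tests of "Student's" hypothesis having power functions independent of σ. *Ann Math Stat*. 1940;11:186–192.
7. He E. How many observations does a confidence interval need? arXiv:2612.40279.
8. Lehmann EL, Stein C. Most powerful tests of composite hypotheses. I. Normal distributions. *Ann Math Stat*. 1948;19:495–516.
9. Lehmann EL, Romano JP. *Testing Statistical Hypotheses*. 3rd ed. Springer; 2005.
10. Bhatia R, Davis C. A better bound on the variance. *Am Math Mon*. 2000;107:353–357.

## Appendix A: Lower bounds for two studies

### A.1 Preliminaries

The normal hazard $h=\phi/\bar\Phi$ satisfies $h(x)>x$ and $0<h'<1$. Hence $0.79<h(x)<0.8+x$ for $x\ge0$. We also use
$$x\bar\Phi(x)\le0.17,\qquad x^2\bar\Phi(x)\le0.1658\qquad(x\ge0).\tag{4}$$
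Both functions are log-concave, with maxima $0.16997$ at $x\approx0.752$ and $0.16572$ at $x\approx1.191$.

In Appendices A to C we use the notation of Section 2.3. Put $a=z(\sigma_1+\sigma_2)$ and $b=z(\sigma_1-\sigma_2)$. Then
$$A(y)=a+|y-b|,\qquad a^2+b^2=2z^2,\qquad b<z<a,\qquad \varepsilon=abu^2/z^2.$$
Since $A+y\ge2z\sigma_1$ and $A-y\ge2z\sigma_2$, we have
$$A\ge\max(z,|y|),\qquad A^2+y^2\ge2z^2,\qquad G\ge u\sqrt{A^2-y^2}>0.\tag{5}$$
The last inequality follows from $(A-\varepsilon y)^2-(1-\varepsilon^2)(A^2-y^2)=(\varepsilon A-y)^2$.

With $M=(\hat\theta_1+\hat\theta_2)/2$, the range is $R=[M-A(Y)/2,\ M+A(-Y)/2]$, and its width is $a+\max(b,|Y|)$. The density of $Y$ is $u\phi(uy)$. Given $Y=y$, we have $2(M-\mu)\sim N(\varepsilon y,\kappa^2)$. This proves $\Pr(Y\in S,\ \mu\notin R)=N_S(u)$.

### A.2 An averaging lemma

The following combines the Hunt-Stein and Neyman-Pearson arguments [9]. Denote by $d_u$ the joint density of $(M-\mu,Y)$.

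**Lemma 1.** *Fix $u,u_0\in(0,1]$, an event $E$ and a function $J\ge0$. Suppose that whenever $E$ occurs,*
$$\int_{\mu\notin C}d_u(M-\mu,Y)\,d\mu\ge J(Y).$$
*Let $\phi_0(y)=u_0\phi(u_0y)$, $\lambda>0$ and $S=\{J\le\lambda\phi_0\}$. Then*
$$\beta(C)\ge\int_SJ+\lambda\Big\{\inf_\mu\Pr\nolimits_{\mu,u_0}(E)-\int_S\phi_0\Big\}.$$

*Proof.* Put $\chi_L(y)=(2L)^{-1}\int_{-L}^L\Pr(E\mid M=m,Y=y)\,dm\in[0,1]$. Both $\int_{|\mu|>L}\Pr_\mu(|M|\le L)\,d\mu$ and $\int_{|\mu|\le L}\Pr_\mu(|M|>L)\,d\mu$ are at most $\mathrm E|M-\mu|$. Fubini's theorem therefore gives
$$\int\chi_LJ\le\frac1{2L}\int\Pr\nolimits_{\mu,u}(\mu\notin C,\ |M|\le L)\,d\mu\le\beta(C)+O(1/L),$$
$$\int\chi_L\phi_0=\frac1{2L}\int\Pr\nolimits_{\mu,u_0}(E,\ |M|\le L)\,d\mu\ge\inf_\mu\Pr\nolimits_{\mu,u_0}(E)-O(1/L).$$
Integrate the inequality $(\chi_L-1_S)(J-\lambda\phi_0)\ge0$ and let $L\to\infty$. ∎

For $E=\{C\subseteq R\}$ we may take $J=K(\cdot,u)$. For the event that $C$ has width at most $H(Y)$, we may take $J(y)=2u\phi(uy)\bar\Phi\{H(y)/\kappa\}$ or any smaller nonnegative function. This is because a centered interval has the largest normal probability among intervals of a given width.

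### A.3 Proof of Result 1

Let $u_0$ correspond to the given $\tau$. Choose $u=u_0/5.2$, so that $\kappa\ge5.196/u_0$, and change variables to $v=u_0y$. The width of $R$ is at most $H(v)/u_0$, where $H(v)=\max(2z,\sqrt2z+|v|)$. On this scale, Lemma 1 applies to $E=\{C\subseteq R\}$ with $\phi_0=\phi$ and
$$J(v)=\frac2{5.2}\,\phi\Big(\frac v{5.2}\Big)\,\bar\Phi\Big(\frac{H(v)}{5.196}\Big).$$

The ratio $J/\phi$ is strictly increasing in $|v|$. This is clear for $|v|\le(2-\sqrt2)z\approx1.148$, where $H$ is constant. Beyond that point, $h(x)<0.8+x$ shows that its logarithmic derivative exceeds $0.92|v|-0.26>0$. Consequently,
$$\pi_\tau(C)\ge2\Phi(t)-1\quad\text{implies}\quad\beta(C)\ge\int_{-t}^tJ.$$

For (a), if $\pi_\tau\ge0.532$ we may take $t=0.7257$. The integral is
$$\{2\Phi(t/5.2)-1\}\cdot2\bar\Phi(2z/5.196)\approx0.11099\times0.45060>0.05.$$

For (c), take $t=z$ and split the integral at $|v|=1.148$. The inner part exceeds $0.0787$. The outer part exceeds $0.119\times0.362>0.043$, by $H(v)\le H(z)$.

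For (b), the width is at most $2z\sigma_2\le\sqrt2z$. Repeat the argument with $H=\sqrt2z$, $u=u_0/3.7$, $\kappa\ge3.690/u_0$ and $t=0.5143$. The integral is approximately $0.11055\times0.45255>0.05$. ∎

Taking $C=R$ and $u_0=1$ shows that $K(\cdot,1/5.2)\ge J$ for the function $J$ used in (a). We record the consequence
$$N_{[-t,t]}(1/5.2)>0.078\qquad(t\ge1.15).\tag{6}$$

## Appendix B: Proof of the exact trade-off

By Lemma 1 with $u_0=1$, any $C$ with $\pi_0(C)\ge p$ has $\beta(C)\ge N_{S(u,p)}(u)$ for every $u\le0.36$. It remains to find $u^*\le0.36$ such that
$$N_{S(u^*,p)}(u)\le N_{S(u^*,p)}(u^*)\qquad\text{for all }u\in(0,1].\tag{7}$$

### B.1 Shape of the acceptance sets

Let $u\le0.36$. The sets $S(u,p)$ are sublevel sets of the even function
$$g(y)=K(y,u)/\phi(y)=u\,e^{(1-u^2)y^2/2}\,m(y),\qquad m=\bar\Phi(G_+)+\bar\Phi(G_-),$$
where $G_\pm=G(\pm y)$. For $y\ge0$ we have $0<G_+\le G_-$.

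On $[0,b]$, $m'=(1+\varepsilon)\{\phi(G_+)-\phi(G_-)\}/\kappa\ge0$, so $g$ is strictly increasing.

On $[b,\infty)$, $G_\pm$ is linear with slope $(1\mp\varepsilon)/\kappa$, and $1/\kappa\le0.3631$. The logarithm of each of the two terms of $g$ has second derivative at least $1-u^2-(1+\varepsilon)^2/\kappa^2>0$. Thus $g$ is strictly log-convex there. It follows that its level sets are finite, that $S(u,p)$ is well defined, and that $S(u,p)$ consists of at most two intervals in $|y|$.

For $y>b$, we also have
$$-\kappa m'\le\phi(G_+)+\phi(G_-)\le\sum_\pm(0.8+G_\pm)\bar\Phi(G_\pm)\le\{0.8+(a+y)/\kappa\}\,m.$$
The last step holds because $G_+$ and $G_-$ have mean $(a+y)/\kappa$, and the smaller one has the larger weight. Since $a\le\sqrt2z$,
$$(\log g)'(y)\ge(1-u^2)y-0.8/\kappa-(a+y)/\kappa^2>0.738\,(y-0.9).\tag{8}$$

If $b\ge0.9$, then $g$ is increasing on $[0,\infty)$. If $b<0.9$, put $T=1.8-b$. Integrating (8) shows that $g(y)<g(T)$ for $0\le y<T$, and $g$ is increasing beyond $T$. Writing $p=2\Phi(t)-1$, we obtain two cases, each valid for all $u\le0.36$:

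- **Threshold case.** If $b\ge0.9$, or if $b<0.9$ and $t\ge T$, then $S(u,p)=[-t,t]$.
- **Remaining case.** If $b<0.9$ and $t<T$, then $S(u,p)\subseteq[-T,T]$.

The first case includes $r\ge2.05$, where $b>0.9$, and $p\ge0.93$, where $t>1.8$.

### B.2 Dependence on heterogeneity

Write $D=u\,\partial/\partial u$ and $f=u\phi(uy)\bar\Phi\{G(y)\}$, so that $N_S=2\int_Sf$ for symmetric $S$. Using $D\varepsilon=2\varepsilon$, we obtain
$$Df=(1-\psi)f,\qquad\psi=u^2y^2+h(G)\,DG,$$
$$DG=u\,\frac{A(1+\varepsilon^2)-y\varepsilon(3-\varepsilon^2)}{(1-\varepsilon^2)^{3/2}},\tag{9}$$
$$D^2G=\Big(1+\frac{6\varepsilon^2}{1-\varepsilon^2}\Big)DG+u\,\frac{4A\varepsilon^2-6y\varepsilon(1-\varepsilon^2)}{(1-\varepsilon^2)^{3/2}}.\tag{10}$$

**Lemma 2.** *If $0.36\le u\le0.6$, then $\psi>1$ for all $y$. If $u\ge0.6$, then $\psi>1$ whenever $|y|\le0.46A(y)$, and in particular for $|y|\le1.15$.*

*Proof.* Let $0.36\le u\le0.6$. By (5), $G\ge uA(1-\varepsilon)\ge zu(1-u^2)\ge0.61$, so $h(G)>1.2$. The numerator in (9) is at least $A(1-3\varepsilon+\varepsilon^2)>0$, as $\varepsilon\le0.36$. Hence $DG>0$ and $DG\ge u(A-3u^2|y|)$.

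Next, $A\ge2.771-0.2114y^2$. For $|y|\le z$ this is the chord bound for the concave function $y^2\mapsto\sqrt{2z^2-y^2}$, and otherwise it follows from $A\ge z$. Minimizing a quadratic in $|y|$ gives
$$\psi\ge u^2y^2+1.2u\,(2.771-0.2114y^2-3u^2|y|)\ge3.325u-\frac{3.24u^5}{u-0.254}.$$
The right side is concave in $u$. It equals $1.012$ at $u=0.36$ and $1.267$ at $u=0.6$, which proves the first claim.

Now let $u\ge0.6$ and $|y|\le0.46A$. Then (5) gives $A\ge2.51$ and $G\ge1.33$. From (9), $DG\ge uA(1+\varepsilon^2-1.38\varepsilon)\ge0.523uA>0.78$. Thus $\psi\ge G\,DG>1$. Finally, $|y|\le1.15$ implies $A\ge2.52$ by (5), so that $|y|\le0.46A$. ∎

### B.3 The threshold case

Let $S=[-t,t]$. The function $N_S$ is continuous and tends to zero as $u\to0$, so it has a maximizer $u^*$. By Lemma 2, $N_S$ is strictly decreasing on $[0.36,0.6]$. If $t\le1.15$, it is also decreasing on $[0.6,1]$.

For $t>1.15$ and $u\ge0.6$ we use (1) instead. Since $h(x)/x$ is decreasing, $s\mapsto-\log\{2\bar\Phi(\sqrt s)\}$ is concave. It vanishes at zero and is therefore subadditive. Also $x_1^2+x_2^2\ge1/(1+\tau^2)\ge9/17$. Hence
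$$N_S(u)\le2\bar\Phi(zx_1)\bar\Phi(zx_2)\le\bar\Phi\big(z\sqrt{9/17}\big)<0.077,$$
and by (6) such a $u$ is not a maximizer.

In all cases $u^*\le0.36$. Then $S=S(u^*,p)$, and (7) holds.

### B.4 The remaining case

We first find a stationary point. Define
$$F(u)=\int_{S(u,p)}(1-\psi)f\,dy,\qquad0<u\le0.36.$$
The function $g$ is jointly continuous in $(y,u)$ and has finite level sets. For standard normal $Z$, the distribution of $g(Z)$ is therefore continuous and supported on an interval. Its $p$-quantile is thus continuous in $u$, and so is $F$, by dominated convergence.

As $u\to0$, $\psi\to0$ uniformly on $[-T,T]$, so $F(u)>0$ for small $u$. By Lemma 2, $F(0.36)<0$. Choose a zero $u^*$ of $F$ and fix $S=S(u^*,p)$. Then $DN_S(u^*)=0$.

We now show that every stationary point of $N_S$ in $(0,0.36]$ is a strict local maximum. Let $|y|\le T$ and $u\le0.36$. From $b<0.9$ we get
$$a>2.62,\qquad\varepsilon<0.08,\qquad|y-b|\le1.8,\qquad a\le A\le1.69a.$$
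Moreover $|y|\le0.41A$. This follows from $A\ge a+|y|$ for $y\le0$, from $A\ge a$ for $0\le y\le b$, and from $A\ge0.82+2y$ for $b\le y\le T$. Equations (9) and (10) now give
$$0.9\le\frac{DG}{uA}\le1.12,\qquad D^2G\ge DG-0.198\,uA\ge0.78\,DG.$$
It follows that
$$D\psi=2u^2y^2+h'(G)(DG)^2+h(G)D^2G\ge0.78\,\psi.\tag{11}$$

The function $G$ is smallest at $y=b$, and varies over $[-T,T]$ by at most $1.8(1+\varepsilon)/\kappa<0.71$. With $h_0=h\{G(b)\}>0.79$, we therefore have $h_0\le h(G)\le1.9h_0$. Also $uy^2/A\le0.36\times1.8\times0.41<0.34h_0$. Thus
$$0.9h_0\le\psi/(uA)\le2.47h_0.$$
For fixed $u$, the extreme values of $\psi$ on $[-T,T]$ consequently satisfy $\psi_{\max}\le4.7\psi_{\min}$.

Take expectations under the density proportional to $f$ on $S$. At a stationary point, $\mathrm E\psi=1$. The inequality $\mathrm E\{(\psi_{\max}-\psi)(\psi-\psi_{\min})\}\ge0$ [10] gives
$$\operatorname{Var}\psi\le(4.7\psi_{\min}-1)(1-\psi_{\min})\le\frac{3.7^2}{4\times4.7}<0.73.$$
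Together with (11),
$$D^2N_S/N_S=\operatorname{Var}\psi-\mathrm E(D\psi)<0.73-0.78<0,$$
as claimed.

Two strict local maxima would enclose a local minimum, so $u^*$ is the only stationary point in $(0,0.36]$. Since $|y|\le0.41A$ on $S$, Lemma 2 shows that $N_S$ is decreasing on $[0.36,1]$. This proves (7), and hence Result 2. ∎

## Appendix C: The closed-form rule

By (4) and (5), for every $u$,
$$N_{[-t,t]}(u)\le0.1357\,I(t),\qquad I(t)=\int_{-t}^t\frac{dy}{\sqrt{A(y)^2-y^2}},$$
where $0.1357>2\times0.17\,\phi(0)$. It suffices to show that $I(t)<0.368$. Note that
$$A^2-y^2=\max\{4z\sigma_1(z\sigma_1-y),\ 4z\sigma_2(z\sigma_2+y)\},$$
with the first term larger for $y<b$.

If $\sigma_1^2\ge0.62$, rule (3) has $t=\sigma_1/\sqrt2$. Using only the first term,
$$I(t)\le\sqrt{1+1/(\sqrt2z)}-\sqrt{1-1/(\sqrt2z)}<0.368.$$

If $\sigma_1^2<0.62$, then $t=\sqrt{0.31}>b$, and direct integration gives
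$$I(t)=\sum_{i=1}^2\sqrt{1+t/(z\sigma_i)}-2\omega,\qquad\omega=\frac{\sigma_1+\sigma_2}{2\sqrt{\sigma_1\sigma_2}}\ge1.$$
The mean of $1/\sigma_1$ and $1/\sigma_2$ is $\sqrt{4\omega^4-2\omega^2}\le\sqrt2+3(\omega^2-1)/\sqrt2$. Concavity of the square root and $3t/(\sqrt2z)<1$ then give
$$I(t)\le2\sqrt{\omega^2+\sqrt2t/z}-2\omega\le2\sqrt{1+\sqrt2t/z}-2<0.368.$$
The stated informativeness follows from $\Pr(\chi_1^2\le0.31)\approx0.4223$ and $\Pr(\chi_1^2\le0.5)\approx0.5205$.

For the upper bound at $r=1$, take $u=0.24$. For $y\ge0$,
$$g(y)=2u\,e^{(1-u^2)y^2/2}\,\bar\Phi\{u(\sqrt2z+y)\},\qquad(\log g)''\ge1-2u^2>0.88.$$
At $y=0.34$ we have $g>0.11535$ and $|(\log g)'|<0.003$. Hence $g>0.1153$ everywhere. Lemma 1 with $\lambda=0.1153$ and $S=\emptyset$ gives $\pi_0\le0.05/0.1153<0.434$. ∎

## Appendix D: More than two studies

Let $q$ be the 95% quantile of $\chi^2_{k-1}$, and put $U_i=\hat\theta_i-\mu$. Under homogeneity $Q\sim\chi^2_{k-1}$, so $\pi_0=0.95$. The error probability is
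$$N=2\Pr(Q\le q,\ U_i>z\sigma_i\text{ for all }i).$$
We show that $N<0.0498$ for all $\tau$ and all standard errors. Note that $x_1\ge\dots\ge x_k$.

For $k\ge6$, (1) gives $N\le1/32$. If $k\ge3$ and $x_{k-1}\ge0.39$, it gives $N\le\bar\Phi(0.39z)^2<0.0495$. We may therefore assume $3\le k\le5$ and $x_{k-1}<0.39$.

### D.1 Reduction to the two most precise studies

Removing studies cannot increase $Q$. By independence,
$$N\le N_2\prod_{i\le k-2}\bar\Phi(zx_i),\tag{12}$$
where $N_2=N_{[-t,t]}(u)$ is computed for studies $k-1$ and $k$, with $t=\sqrt q>z$.

For this pair, $(1+\varepsilon)/(1-\varepsilon)=(\sigma_{k-1}^2+\tau^2)/(\sigma_k^2+\tau^2)\le1/(1-x_{k-1}^2)<1.087^2$. Using (4) and $A-\varepsilon y\ge(1-\varepsilon)A$,
$$N_2\le0.1357\times1.087\int_{-t}^t\frac{dy}{A(y)}.$$
The integral equals $\log\{2+2t/a+(t^2-2z^2)/a^2\}$. As $t>z$, this is decreasing in $a\ge z$, and so is at most $\log(2t/z+t^2/z^2)$. We obtain $N_2<0.207$ for $k=3$, where $q<5.992$, and $N_2<0.255$ for $k\le5$, where $q<9.488$.

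We also have $N_2\le\Pr(|Y|\le t)\le2tu\phi(0)\le2.46x_{k-1}$, because $u\le x_{k-1}$. Inequality (12) now settles three cases:

- If $k\ge4$ and $x_{k-1}\le0.08$, then $N\le2.46\times0.08/4=0.0492$.
- If $k\ge4$ and $x_{k-1}>0.08$, then $N\le0.255\,\bar\Phi(0.08z)^2<0.049$.
- If $k=3$ and $x_1\ge0.36$, then $N\le0.207\,\bar\Phi(0.36z)<0.0498$.

### D.2 Three studies with large heterogeneity

It remains to treat $k=3$ and $x_1<0.36$. Rescale so that the weights $w_i=1/(\sigma_i^2+\tau^2)$ sum to one, and put
$$\Pi=w_1w_2w_3,\qquad\bar\sigma=\sum_iw_i\sigma_i,\qquad V=\sum_{i<j}\sigma_i^2\sigma_j^2.$$
The mean $\bar U=\sum_iw_iU_i$ is standard normal and independent of $d=(U_1-U_3,\ U_2-U_3)$. The covariance matrix of $d$ has determinant $1/\Pi$, so its density is at most $\sqrt\Pi/(2\pi)$. In the $d$-plane, $\{Q\le q\}$ is an ellipse of area $\pi q\sqrt V$.

All $U_i$ exceed $z\sigma_i$ exactly when
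$$\bar U>\ell(d)=\max_i\{z\sigma_i-(U_i-\bar U)\},$$
and $\ell\ge z\bar\sigma$. By (4),
$$N\le\frac{0.1658\sqrt\Pi}{\pi}\int_{\{Q\le q\}}\ell^{-2}.$$

For $\delta\ge0$, the set $\{\ell\le z\bar\sigma+\delta\}$ is a triangle of area $\delta^2/(2\Pi)$. To see this, put $\eta_i=w_i(U_i-\bar U-z\sigma_i+z\bar\sigma+\delta)$. The set is given by $\eta_i\ge0$ and $\sum_i\eta_i=\delta$, and the map $d\mapsto(\eta_1,\eta_2)$ has Jacobian $\Pi$.

Among sets of a given area, such a triangle maximizes the integral of $\ell^{-2}$. The triangle with the area of the ellipse has $\delta_0^2=2\pi q\Pi\sqrt V$. With $\xi=\delta_0/(z\bar\sigma)$, this gives
$$N\le\frac{0.1658}{\pi\sqrt\Pi}\int_0^{\delta_0}\frac{\delta\,d\delta}{(z\bar\sigma+\delta)^2}=\frac{0.1658}{\pi\sqrt\Pi}\Big\{\log(1+\xi)-\frac\xi{1+\xi}\Big\}.\tag{13}$$
The right side is increasing in $\xi$. We have not yet used $x_1<0.36$.

Any numbers $y_1\ge y_2\ge y_3\ge0$ satisfy
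$$\sum_{i<j}y_i^2y_j^2\le y_1^2(y_2+y_3)^2\le(y_1+y_2+y_3)^4/16.$$
Applied to the numbers $w_i\sigma_i$ in decreasing order, this gives $\Pi\sqrt V\le w_{\max}\bar\sigma^2/4$. Hence $\xi^2\le\pi q\,w_{\max}/(2z^2)$.

The weights are proportional to $n_i=1-x_i^2\in[0.8704,1]$. Therefore $w_{\max}\le0.3649$ and $\xi\le0.9456$. Furthermore, $\log\Pi=\sum_i\log n_i-3\log\sum_in_i$ is concave in $(\log n_1,\log n_2,\log n_3)$, so its minimum is at a vertex of the cube. Checking the vertices gives $\sqrt\Pi\ge0.1918$. Inserting these values in (13),
$$N\le\frac{0.1658\times0.1796}{0.1918\,\pi}<0.0495.$$

Finally, let the three standard errors be equal and take $q=8.7$. Inequality (13) holds for every $\tau$, with $\Pi=1/27$ and $\xi^2=2\sqrt3\pi q/(27z^2)<0.913$. It gives $N<0.04995$, while $\pi_0=1-e^{-4.35}>0.987$. This completes the proof of Result 4. ∎
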